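# Metric entropy and the discretization error of nonconvex state constrained parabolic control problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider the control problem

$$(P)\qquad \mathrm{Min}\int_0^T\{\Theta(y)+\psi(u)\}\,dt$$

subject to

$$y'+Ay=Bu+f\quad\text{in }]0,T[,\tag{1.1}$$

$$y(0)=y_0,\tag{1.2}$$

$$u(t)\in K\quad\text{a.e. in }[0,T],\tag{1.3}$$

$$y(t)\in C\quad\text{in }[0,T].\tag{1.4}$$

None of $\Theta,\psi,K$ has to be convex.

The states belong to a Banach space $Z$ with norm $|\cdot|$, on which $-A$ generates a bounded analytic semigroup:

$$\|S(t)\|+t\|AS(t)\|\le M,\qquad t>0.\tag{1.5}$$

The set $K$ is a nonempty, closed, bounded subset of a separable Hilbert space $U$. The operator $B$ is linear and bounded from $U$ into $Z$ or into an extrapolation space of $Z$. Thus $G(t)=S(t)B$ maps $U$ into $Z$ for $t>0$, and $G(t+s)=S(t)G(s)$. For some $N\ge0$ and $0<\theta\le1$ we require

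$$\|G(t)\|\le Mt^{-N},\qquad |G(t)u|\le Mt^{\theta-1}\qquad(u\in K,\ 0<t\le T).\tag{1.6}$$

The state is the mild solution

$$y_u(t)=g(t)+\int_0^tG(t-s)u(s)\,ds,\tag{1.7}$$

where the response $g$ to $y_0$ and $f$ is assumed to lie in $C([0,T];Z)$. The function $\Theta:Z\to\mathbb R$ is Lipschitz on bounded sets, $\psi:K\to\mathbb R$ is bounded and Borel, and $C\subset Z$ is closed and convex. Finally, we impose the Slater condition. There are $\sigma>0$ and a control $\tilde u$ satisfying (1.3) with

$$y_{\tilde u}(t)+z\in C\qquad(t\in[0,T],\ |z|\le\sigma).\tag{1.8}$$

The coercive variational setting $V\subset H\subset V^*$, $B:U\to V^*$ of Tiba and Tröltzsch [15] is included, for bounded $K$, with $Z=H$ and $\theta=1/2$. For distributed controls $\theta=1$. The choice $Z=C(\overline\Omega)$ admits pointwise state constraints.

In [15], errors are estimated in two situations: convex problems with state constraints, and smooth nonconvex problems without them, near a solution that satisfies a second order sufficient condition. We ask how accurate the discretization is when there is neither convexity nor a second order condition. Then (P) may have no solution, and the discrete controls may oscillate. The quantities to be estimated are the optimal value and the state.

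Let $e_k(E)$ be the infimum of the radii $r$ such that $2^k$ balls of radius $r$ cover $E\subset Z$. For $m$ time steps of length $\tau=T/m$ put

$$\rho_m=\max_{1\le k\le m}\ k\tau\; e_k\big(G(k\tau)\operatorname{co}K\big),\tag{1.9}$$

where $\operatorname{co}$ denotes the convex hull. Let $\eta$ be the uniform error of the scheme for the linear equation (1.1). We prove the following.

- Under the hypotheses above, the error in the optimal value is at most $c\,((\rho_m+\tau^\theta)\log^5m+\eta)$, once this quantity is small.
- If $K$ has finite box dimension, the term $\rho_m$ is necessary for the given $A,B,K$. For a suitable cost and source $f$, no control with $m$ constant pieces comes closer to the infimum than $c\rho_m/\log m-c'\tau^\theta$. Free switching times and exact integration do not help.
- Suppose that $Z$ is a Hilbert space, $C=Z$, $\Theta$ is strongly convex with Lipschitz gradient, and $g$ is Hölder continuous of order $\theta$. Then the discrete optimal states approximate the relaxed optimal state in $L^2(0,T;Z)$ with error at most $c\,((\rho_m+\tau^\theta)\log^5m+\sqrt\eta)$. The same lower bound applies.

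So, up to logarithms and the linear terms $\tau^\theta$ and $\eta$, formula (1.9) gives the worst case order for each individual control set of finite box dimension, in any norm satisfying (1.5), (1.6). This order depends on the geometry of the actuator. For a heater moved over a periodic plate, with temperatures measured in the maximum norm, a square heater admits first order up to logarithms. For a round heater the worst case order is $7/8$.

Rates for state constrained parabolic problems are known in the convex case (Meidner, Rannacher and Vexler [11], Christof and Vexler [2]) and under second order conditions (Ludovici, Neitzel and Wollner [8]). For nonconvex control sets, Frankowska [4] proved a relaxation theorem without a rate. Hante and Sager [5] obtained first order for finitely many modes, with a constant that grows with their number; see also Kirches, Lenders and Manns [6]. Sandberg [13] obtained first order for ordinary differential inclusions, with a constant that grows with the dimension. These bounds degenerate when $K$ spans an infinite dimensional space, as it does for a moving actuator.

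Our rounding procedure uses three known tools: Maurey's sampling argument [12], the halving method of Lovász, Spencer and Vesztergombi [7], and Beck's partial colouring by the pigeonhole principle [1]. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [3] showed that volume bounds govern static vector balancing in any norm. Here the dynamics enter through (1.9), where a window of $k$ steps is assigned $k$ bits and is observed after smoothing for the time $k\tau$.

Section 2 introduces the discrete and the relaxed problem. Sections 3 and 4 contain the upper and the lower bounds. In Section 5 we compute $\rho_m$ for moving heat sources.

## 2 Discretization

Let $m\ge2$, $t_k=k\tau$, $I_k=]t_{k-1},t_k]$ and $\ell=1+\log_2m$. Positive constants $c,c',c_0,\dots$ depend on the data, but not on $m$ or on the scheme. A vector $v\in K^m$ is identified with the step function equal to $v^k$ on $I_k$.

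A scheme assigns to each $v\in K^m$ a piecewise continuous approximation $y_{v,h}:[0,T]\to Z$ of $y_v$. The index $h$ stands for its parameters, such as a spatial mesh or a finer time step for the state. We use only the number

$$\eta=\sup_{v\in K^m}\ \sup_{t}\,|y_{v,h}(t)-y_v(t)|,\tag{2.1}$$

and assume $\eta\le1$. The discrete problem is

$$(P_{h,\tau})\qquad \mathrm{Min}\int_0^T\{\Theta(y_{v,h})+\psi(v)\}\,dt,\qquad v\in K^m,\quad y_{v,h}(t)\in C\ \text{ for all }t.$$

The model is the implicit Euler scheme, written here for constant $f$:

$$\frac{y^k-y^{k-1}}{\tau}+Ay^k=Bv^k+f,\qquad y^0=y_0,\qquad y_{v,h}=y^k\text{ on }I_k.\tag{2.2}$$

By (1.5), $\|A^2S(t)\|\le ct^{-2}$. Writing $G^{(j)}(t)=(-A)^jS(t-s/4)G(s/4)$, we get

$$|G^{(j)}(t)u|\le c\,s^{\theta-1-j}\qquad(u\in\overline{\operatorname{co}}K,\ \ 0<s\le T,\ \ t\ge s/2,\ \ j=0,1,2).\tag{2.3}$$

**Proposition 2.1** *Let $u:[0,T]\to\overline{\operatorname{co}}K$ be measurable, let $u^k$ be its mean on $I_k$, and put $w=y_u-g$. Then*

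$$\Big|w(t)-\tau\sum_{k=1}^{l}G(t_{l-k+1})u^k\Big|\le c\tau^\theta\ell\qquad(t\in I_l),\tag{2.4}$$

$$|w(t+s)-w(t)|\le c\tau^\theta\ell\qquad(0\le s\le\tau).\tag{2.5}$$

*If $y_0=0$, and $f=0$ or $f=-B\bar u$ with $\bar u\in\overline{\operatorname{co}}K$, then the scheme (2.2) has $\eta\le c\tau^\theta\ell$.*

**Proof** In (2.4), the last two intervals contribute at most $c\tau^\theta$ to the integral and to the sum. If $j=l-k+1\ge3$ and $s\in I_k$, then $t-s\in[t_{j-2},t_j]$. By (2.3), this interval contributes at most $c\tau^\theta j^{\theta-2}$ to the difference. Summation gives (2.4). Likewise, the left side of (2.5) is at most

$$c\tau^\theta+c\int_0^T\min\{r^{\theta-1},\tau r^{\theta-2}\}\,dr\le c\tau^\theta\ell.$$

For the last assertion let $u\in\overline{\operatorname{co}}K$. We have $(I+\tau A)^{-j}Bu=\mathbb E\,G(\tau X_j)u$, where $X_j$ has density $x^{j-1}e^{-x}/(j-1)!$, with mean and variance $j$. For every $t>0$,

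$$|G(t)u-G(t_j)u-(t-t_j)G'(t_j)u|\le c\,(t/t_j-1)^2\,(t^{\theta-1}+t_j^{\theta-1}).$$

This is Taylor's formula for $t\ge t_j/2$, and the triangle inequality otherwise. Moreover,

$$\mathbb E\big[(X_j-j)^2X_j^{\theta-1}\big]=\frac{\Gamma(j+\theta-1)}{\Gamma(j)}\big(j+\theta-1+(1-\theta)^2\big)\le cj^\theta.$$

Hence $\tau|(I+\tau A)^{-j}Bu-G(t_j)u|\le c\tau^\theta j^{\theta-2}$. Sum over $j$ and apply (2.4) to $v$ and to $\bar u$. □

**Remark** Take the Dirichlet heat equation on a convex polygon, with $Z=U=L^2(\Omega)$, $B=I$ and $y_0=f=0$, and use linear finite elements in (2.2). The discrete solution operator differs from $S(t_j)$ by at most $c(\tau+h^2)/t_j$ in norm [14, Ch. 7]. Thus (2.4) gives $\eta\le c(\tau+h^2)\ell$.

Let $\hat K\subset U\times\mathbb R$ be the closed convex hull of the graph of $\psi$. A *relaxed control* is a measurable function $[u,\gamma]$ with values in $\hat K$. The relaxed problem (RP) is to minimize

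$$J(u,\gamma)=\int_0^T\{\Theta(y_u)+\gamma\}\,dt$$

under (1.4). An ordinary control $u$ is identified with $[u,\psi(u)]$.

**Remark** On functions with values in $\overline{\operatorname{co}}K$, the affine map $u\mapsto y_u$ is continuous from $L^2(0,T;U)$ to $C([0,T];Z)$. To see this, split (1.7) at $t-\varepsilon$ and use one bound of (1.6) on each part.

## 3 Error estimates - Upper bounds

Put

$$r_m=\rho_m+\tau^\theta,\qquad R_m=r_m\ell^5.$$

A *block* is a subset of $\{1,\dots,m\}$ of the form $W=\{i2^j+1,\dots,(i+1)2^j\}$ with $i,j\ge0$. Its cardinality is denoted by $|W|$. Each index belongs to at most $\ell$ blocks. On $U^m$ we use the seminorm

$$\|\xi\|_*=\tau\max_W\Big|G(|W|\tau)\sum_{k\in W}\xi^k\Big|.$$

It controls the effect of $\xi$ on the state.

**Proposition 3.1** *For $\xi\in U^m$ and $l\le m$,*

$$\Big|\tau\sum_{k=1}^lG(t_{l-k+1})\xi^k\Big|\le c\ell^2\|\xi\|_*.$$

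**Proof** Group the terms by their age $n=l-k+1$. The term with $n=1$ is at most $\|\xi\|_*$. The remaining ages form at most $\ell$ groups $2^{i+1}\le n<2^{i+2}$, $i\ge0$. In such a group,

$$G(t_n)=S((n-2^i)\tau)\,G(2^i\tau).$$

An interval $J$ of at most $2^{i+1}$ indices is a disjoint union of blocks of size at most $2^i$, with at most two blocks of each size. Therefore

$$\tau\Big|G(2^i\tau)\sum_{k\in J}\xi^k\Big|\le2M\ell\,\|\xi\|_*.$$

Within the group, the operators $S((n-2^i)\tau)$ have norm at most $M$. By (1.5), their total variation is at most $M\ln3$. Summation by parts bounds the contribution of the group by $c\ell\|\xi\|_*$. □

The next step settles a fixed proportion of a family of binary choices.

**Proposition 3.2** *Let $n\ge1$ pairs $a_\alpha^+,a_\alpha^-\in K$ be given, each with an index $k(\alpha)\in\{1,\dots,m\}$. Suppose that no index occurs more than $q$ times. Then there is $\chi\in\{-1,0,1\}^n$, with more than $n/8$ nonzero entries, such that*

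$$\xi^k=\frac1{2q}\sum_{k(\alpha)=k}\chi_\alpha(a_\alpha^+-a_\alpha^-)$$

*satisfies $\|\xi\|_*\le8M\ell\,r_m$.*

**Proof** Let $n_W$ be the number of pairs with index in the block $W$, and set

$$k_W=\min\{|W|,\lfloor n_W/(4\ell)\rfloor\}.$$

Then $\sum_Wk_W\le n/4$. For a sign vector $\varepsilon\in\{\pm1\}^n$ consider

$$x_W(\varepsilon)=\frac\tau q\,G(|W|\tau)\sum_{k(\alpha)\in W}a_\alpha^{\varepsilon_\alpha}\ \in\ E_W:=\frac{\tau n_W}{q}\,G(|W|\tau)\operatorname{co}K.$$

We claim that $2^{k_W}$ balls of radius $8M\ell r_m$ cover $E_W$.

If $k_W=0$, then $n_W<4\ell$, and (1.6) places $E_W$ in the ball of radius $4M\ell\tau^\theta$ about $0$. Suppose that $k=k_W\ge1$. Then $n_W/q\le8\ell k$, because either $k=|W|\ge n_W/q$ or $n_W<4\ell(k+1)$. By (1.9), the set $t_kG(t_k)\operatorname{co}K$ is covered by $2^k$ balls of radius $r_m$. The set $E_W$ is its image under the operator $\frac{n_W}{qk}S((|W|-k)\tau)$, whose norm is at most $8M\ell$. This proves the claim.

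For each $\varepsilon$ and $W$ choose a ball of this cover that contains $x_W(\varepsilon)$. There are at most $2^{n/4}$ possible lists of balls, so at least $2^{3n/4}$ sign vectors have the same list. A Hamming ball of radius $n/8$ has at most $2^{0.55n}$ elements. Hence two of these vectors, $\varepsilon$ and $\varepsilon'$, differ in more than $n/8$ places. With $\chi=(\varepsilon-\varepsilon')/2$ we have, for every block,

$$\tau G(|W|\tau)\sum_{k\in W}\xi^k=\tfrac12\big(x_W(\varepsilon)-x_W(\varepsilon')\big).$$

The right side has norm at most $8M\ell r_m$. □

**Proposition 3.3** (Rounding) *Let $\varphi_1,\dots,\varphi_m:K\to\mathbb R$ be bounded by a constant independent of $m$. Let $u:[0,T]\to\overline{\operatorname{co}}K$ be measurable with means $u^k$, and let $[u^k,\gamma^k]$ belong to the closed convex hull of the graph of $\varphi_k$. Then there is $v\in K^m$ with*

$$\max_t|y_v(t)-y_u(t)|\le c_1R_m,\qquad\sum_{k=1}^m\varphi_k(v^k)\le\sum_{k=1}^m\gamma^k+\frac1m.\tag{3.1}$$

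**Proof** The mean of $Q$ independent samples of a bounded random vector in $U\times\mathbb R$ has mean square deviation at most $c/Q$. So we can choose a power of two $Q\le cm^{2N+4}$ and, for each $k$, a list of $Q$ points $a\in K$ such that the mean of $[a,\varphi_k(a)]$ is within $m^{-N-2}$ of $[u^k,\gamma^k]$.

By the first bound in (1.6), the vector of list means differs from $(u^k)$ by at most $cm^{-2}\le cr_m$ in $\|\cdot\|_*$. Call the sum over $k$ of the list means of $\varphi_k$ the *price*. It is at most $\sum\gamma^k+1/m$.

Suppose that each list has $2q$ points, and split it into $q$ pairs. Apply Proposition 3.2 to all $mq$ pairs, then to those with $\chi_\alpha=0$, and so on. After at most $c\ell$ rounds every pair has received a sign. In each round, replace $\chi$ by $-\chi$ if necessary, so that

$$\sum_\alpha\chi_\alpha\big(\varphi_{k(\alpha)}(a_\alpha^+)-\varphi_{k(\alpha)}(a_\alpha^-)\big)\le0.$$

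From each pair keep the point indicated by its sign. Each list now has $q$ points, and the price has not increased. The vector of list means has changed by the sum of the vectors $\xi$ of all rounds, hence by at most $c\ell^2r_m$ in $\|\cdot\|_*$.

After $\log_2Q\le c\ell$ halvings, each list consists of one point $v^k$. Then $\|(v^k-u^k)_k\|_*\le c\ell^3r_m$, and the second inequality of (3.1) holds. Proposition 3.1 and (2.4) give the first. □

**Theorem 3.4** *Assume the hypotheses of Section 1, including (1.8). There is $c_0>0$ such that the following holds whenever $R_m+\eta\le c_0$.*

a) *The problem $(P_{h,\tau})$ is feasible, and*

$$|\inf(P_{h,\tau})-\inf(P)|+|\inf(P)-\inf(RP)|\le c\,(R_m+\eta).\tag{3.2}$$

b) *Suppose also that $Z$ is continuously embedded in a Hilbert space $H$ and that $\Theta-\frac a2|\cdot|_H^2$ is convex for some $a>0$. Then (RP) has a solution, with a unique state $\bar y$. Every feasible $\hat v$ whose cost is within $\delta$ of $\inf(P_{h,\tau})$ satisfies*

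$$\|y_{\hat v,h}-\bar y\|^2_{L^2(0,T;H)}\le c\,(R_m+\eta+\delta).$$

**Proof** a) Let $[u,\gamma]$ be a relaxed control such that for each $t$ there is $x(t)\in C$ with $|y_u(t)-x(t)|\le\eta$. Put $\lambda=(c_1R_m+2\eta)/\sigma$, which is at most $1$ for small $c_0$, and

$$[u_\lambda,\gamma_\lambda]=(1-\lambda)[u,\gamma]+\lambda[\tilde u,\psi(\tilde u)].$$

By (1.8) and convexity, $C$ contains the ball of radius $\lambda\sigma$ about $(1-\lambda)x(t)+\lambda y_{\tilde u}(t)$. It therefore contains the ball of radius $c_1R_m+\eta$ about $y_{u_\lambda}(t)$.

Apply Proposition 3.3 to $u_\lambda$, with $\varphi_k=\psi$ and with $\gamma^k$ the means of $\gamma_\lambda$. The resulting $v$ is feasible for both (P) and $(P_{h,\tau})$. All states involved lie in a fixed bounded set, where $\Theta$ is Lipschitz. So in both problems the cost of $v$ is at most $J(u,\gamma)+c(R_m+\eta)$.

Taking $[u,\gamma]$ feasible for (RP), we see that neither $\inf(P)$ nor $\inf(P_{h,\tau})$ exceeds $\inf(RP)+c(R_m+\eta)$. Taking $u$ feasible for $(P_{h,\tau})$, with $x=y_{u,h}$, we see that $\inf(P)\le\inf(P_{h,\tau})+c(R_m+\eta)$. Since $\inf(RP)\le\inf(P)$, (3.2) follows.

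b) The feasible set of (RP) is bounded, closed and convex in $L^2(0,T;U\times\mathbb R)$, and $J$ is convex and continuous on it. Hence a solution exists. For every feasible $[u,\gamma]$,

$$J(u,\gamma)-\inf(RP)\ge\frac a2\|y_u-\bar y\|_{L^2(0,T;H)}^2.\tag{3.3}$$

Insert the control $[u_\lambda,\gamma_\lambda]$ built from $u=\hat v$ and use a). □

Without state constraints and for smooth $\Theta$, the state error is of order $R_m$ instead of $\sqrt{R_m}$, although $\psi$ and $K$ are still arbitrary.

**Theorem 3.5** *In addition to the hypotheses of Section 1, let $Z=C=H$ be a Hilbert space, let $\Theta$ be strongly convex with Lipschitz gradient, and let $g$ be Hölder continuous of order $\theta$. Then*

$$|\inf(P_{h,\tau})-\inf(P)|\le c\,(R_m^2+\eta).$$

*Every $\hat v$ whose cost is within $\delta$ of $\inf(P_{h,\tau})$ satisfies*

$$\|y_{\hat v,h}-\bar y\|_{L^2(0,T;H)}\le c\,\big(R_m+\sqrt{\eta+\delta}\big).$$

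**Proof** Let $[\bar u,\bar\gamma]$ solve (RP), as above, and put $q=\nabla\Theta(\bar y)$. Define

$$\Lambda(t)z=\int_t^T\big(q(t'),G(t'-t)z\big)\,dt',\qquad\Delta(t,u,\gamma)=\Lambda(t)(u-\bar u(t))+\gamma-\bar\gamma(t).$$

By (1.6), $\Lambda(t)$ is continuous on $\overline{\operatorname{co}}K$ and bounded there uniformly in $t$. Fubini's theorem gives, for every relaxed control,

$$0\le J(u,\gamma)-\inf(RP)-\int_0^T\Delta(t,u(t),\gamma(t))\,dt\le c\|y_u-\bar y\|_{L^2(0,T;H)}^2.\tag{3.4}$$

The integral is the directional derivative of $J$ at its minimizer, so it is nonnegative. Testing with a countable dense subset of $\hat K$ on arbitrary measurable sets, we obtain $\Delta(t,\cdot)\ge0$ on $\hat K$ for almost every $t$.

Let $[\bar u^k,\bar\gamma^k]$ be the means on $I_k$. The squares $I_k\times I_k$ lie in the band $|t-t'|\le\tau$, and $\Delta(t,\cdot)$ is affine and nonnegative. Hence

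$$\sum_k\int_{I_k}\Delta(t,\bar u^k,\bar\gamma^k)\,dt\le\frac1\tau\iint_{|t-t'|\le\tau}\Delta(t,\bar u(t'),\bar\gamma(t'))\,dt\,dt'=\frac1\tau\int_0^\tau\Phi(s)\,ds,\tag{3.5}$$

where, with the notation $D\phi(t)=\phi(t+s)-\phi(t)$,

$$\Phi(s)=-\int_0^{T-s}\big(\Lambda(t+s)-\Lambda(t)\big)D\bar u(t)\,dt.$$

Put $w=\bar y-g$ and

$$x(t')=\int_0^{t'}G(t'-t)D\bar u(t)\,dt=Dw(t')-S(t')w(s).$$

Another application of Fubini's theorem yields

$$\Phi(s)=-\int_0^{T-s}(Dq,x)\,dt'+\int_{T-s}^T\big(q(t'),S(t'-T+s)x(T-s)\big)\,dt'.$$

By (2.5) and the assumptions on $g$ and $\Theta$, both $|x|$ and $|Dq|$ are at most $c\tau^\theta\ell$. So (3.5) is at most $c\tau^{2\theta}\ell^2$.

Apply Proposition 3.3 to $\bar u$ with

$$\varphi_k(u)=\psi(u)+\frac1\tau\int_{I_k}\Lambda(t)u\,dt,\qquad\gamma^k=\bar\gamma^k+\frac1\tau\int_{I_k}\Lambda(t)\bar u^k\,dt.$$

The resulting $v$ satisfies $\int_0^T\Delta(t,v,\psi(v))\,dt\le c\tau^{2\theta}\ell^2+\tau/m$. By (3.1) and (3.4),

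$$J(v,\psi(v))\le\inf(RP)+cR_m^2.$$

On $K^m$ the discrete cost differs from $J$ by at most $c\eta$. This gives the first assertion, and (3.3) gives the second. □

**Remark** The full rate $R_m$ in Theorem 3.5 is obtained when $\eta\le R_m^2$. This can be arranged by integrating the state on a finer grid than the control, a device also suggested in [15, Section 4].

## 4 Error estimates - Lower bounds

In this section $K$ has finite box dimension: for some $p$ and all $0<\varepsilon\le1$,

$$K\text{ is covered by }c\varepsilon^{-p}\text{ balls of radius }\varepsilon\text{ in }U.\tag{4.1}$$

This holds if $K$ is a Hölder image of a bounded set of finitely many parameters. The span of $K$ may be infinite dimensional.

**Proposition 4.1** *Assume (1.5), (1.6) and (4.1). For every $m\ge2$ there is a constant control $\bar u\in\operatorname{co}K$ such that*

$$\int_{T/2}^T|y_v-y_{\bar u}|\,dt\ge c\,\frac{\rho_m}{\ell}-c'\tau^\theta\tag{4.2}$$

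*for every step function $v:[0,T]\to K$ with at most $m$ pieces, of arbitrary lengths.*

**Proof** We may assume $\rho_m>0$. Let $k$ realize the maximum in (1.9). With a constant $L\ge4$ to be chosen, put

$$t_*=\frac{t_k}{L\ell}\le\frac T4,\qquad n=\Big\lfloor\frac{8k}{L\ell}\Big\rfloor\le2m,\qquad Fz=\int_0^{t_*}G(s)z\,ds\quad(z\in\operatorname{span}K).$$

*Step 1. Constant relaxed controls produce many separated states.* We first show

$$|G(t_k)z|\le c\,|Fz|/t_*,\tag{4.3}$$

with $c$ depending only on $M$. Since $AS(jt_*)Fz=G(jt_*)z-G((j+1)t_*)z$, we have

$$G(t_*)z=G(it_*)z+\sum_{j=1}^{i-1}AS(jt_*)Fz.$$

The operator $t_*\sum_{j=1}^{i-1}AS(jt_*)$ differs from $\int_{t_*}^{it_*}AS(t)\,dt=S(t_*)-S(it_*)$ by at most $c\sum j^{-2}$ in norm. It is therefore uniformly bounded. Moreover, $G'(t)z\to0$ as $t\to\infty$, so

$$G(it_*)z-t_*^{-1}S(it_*)Fz\to0\qquad(i\to\infty).$$

Thus $|G(t_*)z|\le c|Fz|/t_*$. Applying $S(t_k-t_*)$ gives (4.3).

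The set $G(t_k)\operatorname{co}K$ cannot be covered by $2^k$ balls of radius $\rho_m/(2t_k)$. It therefore contains $2^k+1$ points at mutual distances at least that radius. By (4.3), there are $\bar u_0,\dots,\bar u_{2^k}\in\operatorname{co}K$ with

$$|F\bar u_i-F\bar u_j|\ge2d\quad(i\ne j),\qquad d=\frac{c\rho_m}{L\ell}.\tag{4.4}$$

*Step 2. Controls with few switchings produce few states.* Let $Y$ be the set of the integrals $\int_0^{t_*}G(s)v(s)\,ds$, where $v$ is a $K$-valued step function with at most $n$ jumps.

The part $s\le\tau$ of such an integral is at most $c\tau^\theta$. For $s\ge\tau$ we have $\|G(s)\|\le cm^N$. Move the values of $v$ to an $m^{-N-1}$-net of $K$ given by (4.1), and its jumps to a grid of mesh $Tm^{-N-2}$. This changes $v$ by at most $cm^{-N-1}$ in $L^1(0,t_*;U)$, and it leaves at most $2^{c_2(n+1)\ell}$ possible functions. Here $c_2$ does not depend on $L$. So $Y$ is covered by that many balls of radius $c\tau^\theta$.

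Fix $L=\max\{4,16c_2\}$. If $k<2c_2\ell$, then $\rho_m\le Mt_k^\theta\le c\ell\tau^\theta$, and (4.2) is trivial for a suitable $c'$. Otherwise $c_2(n+1)\ell\le k$, so $2^k$ balls suffice. Comparing with (4.4), we find that one of the $\bar u_i$, call it $\bar u$, satisfies

$$\operatorname{dist}(F\bar u,Y)\ge d-c\tau^\theta.\tag{4.5}$$

*Step 3. Many windows contain few switchings.* Let $v$ have at most $m$ pieces, and let $\nu(t)$ count its jumps in $]t,t+t_*[$. Then

$$\int_0^{T-t_*}\nu\,dt\le mt_*=\frac{Tk}{L\ell}.$$

So $\nu>n$ on a set of measure at most $T/8$. Consequently $\nu\le n$ on a subset of $[T/2,T-t_*]$ of measure at least $T/8$. The difference $e=y_v-y_{\bar u}$ satisfies

$$e(t+t_*)-S(t_*)e(t)=\int_0^{t_*}G(s)v(t+t_*-s)\,ds-F\bar u.$$

On that subset, (4.5) gives $|e(t+t_*)|+M|e(t)|\ge d-c\tau^\theta$. Integration yields (4.2). □

For $\bar u\in\overline{\operatorname{co}}K$ consider (P) with

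$$y_0=0,\qquad f=-B\bar u,\qquad\Theta(y)=|y|,\qquad\psi=0,\qquad C=Z.\tag{4.6}$$

Let $\mathcal E_m(\bar u)=\inf(P_{h,\tau})-\inf(P)$ for the implicit Euler scheme (2.2).

**Theorem 4.2** *Under (1.5), (1.6) and (4.1),*

$$c\,\frac{\rho_m}{\ell}-c'\tau^\theta\ell\ \le\ \sup_{\bar u}\mathcal E_m(\bar u)\ \le\ c''(\rho_m+\tau^\theta)\ell^5.$$

*If $\rho_m\ge cm^{-\kappa}$ for all large $m$, with some $\kappa<\theta$, then there is a single $\bar u$ with $\mathcal E_m(\bar u)\ge m^{-\kappa}\ell^{-2}$ for infinitely many $m$.*

**Proof** If $\bar u$ is a finite convex combination, an ordinary control can reproduce it as the mean on each cell of an arbitrarily fine grid. By (2.4), $\inf(P)=0$. By continuity, this holds for all $\bar u\in\overline{\operatorname{co}}K$. The two bounds now follow from Propositions 2.1, 3.3 and 4.1.

For the last assertion fix $u_*\in\overline{\operatorname{co}}K$ and $0<\lambda<1$. The points $u_*+\lambda(\bar u_i-u_*)$ satisfy (4.4) with $\lambda d$ in place of $d$. So, for all large $m$, one of them has $\mathcal E_m>m^{-\kappa}\ell^{-2}$. Each $\mathcal E_m$ is continuous. Hence the sets

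$$\bigcup_{m\ge j}\{\bar u:\mathcal E_m(\bar u)>m^{-\kappa}\ell^{-2}\}$$

are open and dense in $\overline{\operatorname{co}}K$, and Baire's theorem applies. □

**Remark** If $Z$ is a Hilbert space, take $\Theta(y)=\frac12|y|^2$ in (4.6). Then $\bar y=0$, and (4.2) shows that the dependence on $\rho_m$ in Theorem 3.5 is sharp up to logarithms.

**Remark** The nonsmooth cost in (4.6) can be traded for a state constraint. Add a scalar state with $x'+x=w$, $x(0)=0$ and $w\in[0,1]$. Minimize the linear cost $-\int_0^Tx\,dt$ under the constraint

$$x(t)+|y(t)|\le b:=1-e^{-T/2}.$$

Since $|y|$ can be made uniformly small, (1.8) holds and the infimum is $-\int_0^T\min\{1-e^{-t},b\}\,dt$. The cost of any feasible control exceeds it by at least $\int_{T/2}^T|y|\,dt$, so (4.2) applies. For $Z=C(\overline\Omega)$ the constraint consists of two linear pointwise inequalities.

**Remark** Without (4.1), the number $\rho_m$ may be too large. The proof of Proposition 3.3 uses only the $mQ\le cm^{2N+5}$ points selected at its start. Thus, in Section 3, $\rho_m$ may be replaced by its supremum $\rho_m^*$ over subsets of $K$ of at most that cardinality. Each such subset is its own net, so the proof of Proposition 4.1 applies to it with uniform constants. For an arbitrary bounded $K$, the worst case over all control sets contained in $K$ is therefore described by $\rho_m^*$, again up to logarithms and the term $\tau^\theta$.

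## 5 Examples

Let $A=-\Delta$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $B$ be the identity. The control is the position $x\in\mathbb T^d$ of a heat source. We consider two families.

- A point source, $K=\{\delta_x\}\subset U=H^{-d}(\mathbb T^d)$, with $Z=L^1(\mathbb T^d)$.
- A heater of shape $\omega$, $K=\{1_{x+\omega}\}\subset U=L^2(\mathbb T^d)$, with $Z=L^2(\mathbb T^d)$ or $Z=C(\mathbb T^d)$. Here $\omega$ is an axis-parallel cube of side less than $1$, or a ball of radius $r_0<1/2$.

In all cases (1.5), (1.6) and (4.1) hold, with $\theta=1$.

We use a known result from geometric discrepancy, see [10] and [9, Ch. 1, 4, 5]. Let $\mu$ be a finitely supported probability measure on $\mathbb R^d$, and let $n\ge2$. Then there is an empirical measure $\mu'$ on at most $n$ points of its support, repetitions allowed, such that

$$\sup_E|\mu(E)-\mu'(E)|\le c\,n^{-\beta}\log^cn.\tag{5.1}$$

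Here $\beta=1$ if $E$ ranges over axis-parallel boxes, and $\beta=\frac12+\frac1{2d}$ if $E$ ranges over balls.

**Proposition 5.1** *For the cube, $\rho_m\le c\tau\ell^c$. In the other cases $c'\tau^\kappa\le\rho_m\le c\tau^\kappa\ell^c$ for large $m$, where*

$$\kappa=\frac2{d+2}\ \text{ for the point source},\qquad\kappa=\frac{d+5}{2d+4}\ \text{ for the ball, }d\ge2.$$

**Proof** Write $E_k=G(t_k)\operatorname{co}K$. This set lies in the unit ball of $Z$.

*Upper bounds.* The Fourier coefficients of elements of $E_k$ are at most $e^{-4\pi^2|\xi|^2t_k}$. So $E_k$ is uniformly within $m^{-2}$ of a space of trigonometric polynomials of dimension at most $c(\ell/t_k)^{d/2}$. The volume bound for covering numbers gives $e_k(E_k)\le2m^{-2}$ when $k\ge c\ell(\ell/t_k)^{d/2}$. It remains to consider

$$k\le\bar k:=c\ell\,\tau^{-d/(d+2)}.$$

For the point source, $t_ke_k(E_k)\le\bar k\tau$ is the required bound.

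For a heater, an element of $\operatorname{co}K$ has the form $x\mapsto\mu(x-\omega)$. In $[0,1[^d$, the set $x-\omega$ consists of the traces of at most $2^d$ disjoint Euclidean translates of $-\omega$. By (5.1), replacing $\mu$ by $\mu'$ changes this element by at most $cn^{-\beta}\log^cn$ in $L^\infty$.

Since $\|\nabla S(t_k)1_\omega\|_\infty\le cm^{1/2}$, moving the points of $\mu'$ to a grid of mesh $m^{-3}$ changes the image in $E_k$ by at most $cm^{-2}$. At most $2^{cn\ell}$ measures remain. Take $n=\lfloor k/(c\ell)\rfloor$, or use $e_k(E_k)\le1$ if this number is less than $2$. We obtain

$$t_ke_k(E_k)\le c\tau k^{1-\beta}\ell^c\le c\tau\bar k^{1-\beta}\ell^c.$$

This is the asserted bound in the maximum norm, hence also in $L^2$.

*Lower bounds.* Let $n$ be the odd integer nearest to $\varepsilon_0\tau^{-1/(d+2)}$, where $\varepsilon_0>0$ is small and fixed. Take $k=n^d$, so that $n^2t_k$ is close to $\varepsilon_0^{d+2}$. Let $x_1,\dots,x_k$ be the grid of mesh $1/n$, and let $\Sigma\subset\mathbb R^k$ be the probability simplex.

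For small $\varepsilon_0$, three quarters of the mass of $S(t_k)\delta_{x_i}$ lie in the grid cell centred at $x_i$. Therefore, for all real $a_i$,

$$\Big|\sum_ia_iS(t_k)\delta_{x_i}\Big|_{L^1}\ge\tfrac12\sum_i|a_i|.$$

A subset of $\Sigma$ of diameter $\varepsilon$ in the norm $\sum|a_i|$ has relative volume at most $(2\varepsilon)^{k-1}$. If $2^k$ such sets cover $\Sigma$, then $\varepsilon\ge1/8$. Hence $\rho_m\ge ct_k\ge c\tau^{2/(d+2)}$ for the point source.

For the ball it suffices to work in $L^2$. The asymptotics of Bessel functions give

$$\hat1_\omega(\xi)=c|\xi|^{-(d+1)/2}\big(\cos(2\pi r_0|\xi|-(d+1)\pi/4)+O(|\xi|^{-1})\big).$$

Let $\xi\in\mathbb Z^d$ satisfy $|\xi|_\infty<n/2-1$ and $\xi_1\ge n/4$. Increasing $\xi_1$ by one changes the phase by an amount in $[\pi r_0/\sqrt d,\,2\pi r_0]\subset\,]0,\pi[$. So one of the two cosines is bounded away from zero. For a small $c_3$, the symmetric set

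$$\Xi=\{\xi\in\mathbb Z^d:\ 0<|\xi|_\infty<n/2,\ \ |\hat1_\omega(\xi)|\ge c_3n^{-(d+1)/2}\}$$

therefore has $s\ge ck$ elements. Let $\Pi$ be the orthogonal projection in $\mathbb R^k$ onto the discrete Fourier modes in $\Xi$. By Parseval's identity,

$$\Big|S(t_k)\sum_ia_i1_{x_i+\omega}\Big|_{L^2}\ge c\,n^{-(d+1)/2}\sqrt k\,|\Pi a|_2.\tag{5.2}$$

Since $\Pi$ annihilates constants, $\Pi\Sigma$ contains the projection of the cube $[-\frac1{2k},\frac1{2k}]^k$. This projection has $s$-dimensional volume at least $k^{-s}$. Indeed, its volume is $k^{-s}$ times the sum of the absolute values of the maximal minors of a matrix with orthonormal rows, and the squares of these minors add up to $1$.

If $2^k$ balls of radius $\varepsilon$ cover $E_k$, then (5.2) and the formula for the volume of a Euclidean ball give

$$k^{-s}\le2^k\big(c\,\varepsilon\,n^{(d+1)/2}/\sqrt{ks}\big)^s.$$

Thus $\varepsilon\ge cn^{-(d+1)/2}$, and $\rho_m\ge cn^{-2-(d+1)/2}\ge c\tau^{(d+5)/(2d+4)}$. □

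Take $d=2$, $y_0=f=0$, the scheme (2.2), and pointwise state constraints satisfying (1.8). By Theorem 3.4, the error in the optimal value is at most $c\tau\ell^c$ for the square heater and at most $c\tau^{7/8}\ell^c$ for the round one. These bounds hold for all costs admitted in Section 1, and also for sources $f=-B\bar u$ as in (4.6). By Section 4, with such sources the exponent $7/8$ cannot be improved, whatever integrator and switching times are used.

**Remark** Boundary control is covered as well. Let a point source move on one face of the insulated slab $\mathbb T^{d-1}\times\,]0,1[$, $d\ge2$, and take $Z=L^1$. The heat kernel is the product of the kernel of $\mathbb T^{d-1}$ and a probability density in the normal variable. So $\rho_m$ is, up to a factor $2$, that of the point source on $\mathbb T^{d-1}$, and the worst case order is $2/(d+1)$ up to logarithms.
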